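# Linear Hedging Is Optimal for Testing Sparse Alphas under Arbitrary Unknown Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests for sparse alphas gain power by decorrelating the estimated alphas, but their theory needs a consistent estimator of the precision matrix. We determine what is achievable when no such estimator exists. The errors are Gaussian, and their covariance matrix is only required to have eigenvalues bounded away from zero, so latent factors of any number and strength are allowed. We prove that every test is matched, at all such matrices simultaneously, by one that hedges each security linearly and then thresholds. The cost is polylogarithmically many extra observations and an arbitrarily small change in the sparsity exponent. Hence, for every class of covariance matrices, the sharp detection boundary is determined by out-of-sample hedging variances. We compute it in two settings with unknown eigenvectors.

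## 1 Introduction

A linear factor pricing model explains the returns of $N$ securities by $p$ observed factors,
$$Y_t=\alpha+Bf_t+\varepsilon_t,\qquad \operatorname{cov}(\varepsilon_t)=\Sigma,\qquad t=1,\dots,T .$$
The factors price the securities when the intercepts vanish, so one tests
$$H_0:\alpha=0\quad\text{versus}\quad H_1:\alpha\ne0 .$$
For fixed $N$ the standard test is that of Gibbons, Ross and Shanken (1989).

For large $N$ there are sum-type tests (Pesaran and Yamagata, 2024), max-type tests (Feng et al., 2022) and combinations of the two (Fan, Liao and Yao, 2015). Zhao, Zhao, Feng and Wang (2024) whiten the $t$-ratios before taking their maximum, and find that this can raise power considerably. They assume that the correlation matrix has bounded eigenvalues and that its inverse square root is estimated to accuracy $o_p(1/\log N)$ in the matrix $L_1$ norm.

The theory of optimal sparse detection has similar restrictions. Ingster (1997) and Donoho and Jin (2004) found the detection boundary for independent noise. Hall and Jin (2010) showed that correlation lowers it when $\Sigma$ is known and nearly banded. Cai, Liu and Xia (2014) and Chen, Li and Zhong (2019) obtained such gains with consistent estimators of a structured precision matrix. Kotekal and Gao (2023) found minimax rates under equicorrelation. When $\Sigma$ cannot be estimated, recent work concentrates on quadratic statistics (Chernov et al., 2025; Robinson and Latimer, 2025; Wang, 2026; Zhao and Zhuang, 2026).

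This leaves two questions about sparse alphas. How much of the gain from decorrelation survives when $\Sigma$ cannot be estimated? Is it then still right to transform linearly and threshold, or can a nonlinear test do better?

We answer both. Regard row $i$ of a transformation as a portfolio that holds security $i$ and hedges it with the others. Theorem 1 gives a test that succeeds whenever enough of these portfolios have small variance. Theorem 2, the main result, is the converse. From an arbitrary successful test it extracts such portfolios, by a construction that does not use $\Sigma$. To our knowledge, no earlier result identifies the sharp boundary for a general class of unknown covariance matrices.

Section 2 presents the test and its optimality. Section 3 computes two boundaries, and Section 4 concludes. Proofs are in the Appendix.

## 2 The test procedure

### 2.1 Hedged test

Write $L=\log N$ and $\|v\|_\Sigma^2=v^\top\Sigma v$. Let $\mathbf F$ be the $T\times p$ factor matrix and $\mathbf M_F=I-\mathbf F(\mathbf F^\top\mathbf F)^{-1}\mathbf F^\top$. Put $\theta=(\mathbf 1^\top\mathbf M_F\mathbf 1)^{1/2}\alpha$. We use the following assumptions.

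- **(A1)** The $\varepsilon_t$ are independent $N(0,\Sigma)$ vectors, independent of the factors, and $\lambda_{\min}(\Sigma)\ge1/K$ for a constant $K$.
- **(A2)** The matrix $(\mathbf 1,\mathbf F)$ has rank $p+1$.
- **(A3)** Under the alternative, $\theta=as$ with $a=\sqrt{2rL}$ and $r>0$. The $s_i\in\{0,\pm1\}$ are i.i.d. and independent of the errors, with $P(s_i=\pm1)=\epsilon_\pm$. Here $\epsilon_++\epsilon_-=\epsilon=N^{-\beta}$ and $1/2<\beta<1$.

Assumption (A1) imposes no sparsity and no upper bound on the eigenvalues. Assumption (A3) is the usual rare and weak model.

Condition on the factors. Least squares gives $x=(\mathbf 1^\top\mathbf M_F\mathbf 1)^{1/2}\hat\alpha\sim N(\theta,\Sigma)$ and, independently, $T-p-1$ i.i.d. residual vectors $y_j\sim N(0,\Sigma)$. An *$n$-test* is a measurable function $\phi(x;y_1,\dots,y_n)\in[0,1]$. This covers every test that is invariant to $B$. A non-invariant test, judged at its worst $B$, is covered by adding $p$ to $n$, because a suitable $B$ centres the remaining $p$ coordinates of the data.

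An *$n$-rule* is an $N\times N$ matrix $W$ computed from $y_1,\dots,y_n$, possibly with randomization. Its rows are $w_i=(w_{ij})_j$, and a zero row is replaced by $e_i$. The *gain* of security $i$ is
$$g_i=w_{ii}^2/\|w_i\|_\Sigma^2\le(\Sigma^{-1})_{ii}\le K .$$
This is the reciprocal of the out-of-sample variance of one hedged unit of the security. Define
$$\kappa(\beta,\rho)=\max_{1\le\lambda\le2}\{\lambda\beta-\lambda(\lambda-1)\rho\},\qquad D_{\beta,r}(W)=\sum_{i=1}^NN^{-\kappa(\beta,\,rg_i)} .$$
The function $\kappa$ is nonincreasing and 2-Lipschitz in $\rho$. It crosses 1 exactly at the classical boundary
$$\rho^*(\beta)=\begin{cases}\beta-1/2,&\beta\le3/4,\\(1-\sqrt{1-\beta})^2,&\beta>3/4.\end{cases}$$

Set $\eta=L^{-4}$, $m=\lceil L^{18}\rceil$, $q_0=\lceil L^9\rceil$ and $M=(q_0+1)m$. A *block* is a set of $m$ unused residual vectors $z_1,\dots,z_m$. It provides the estimate $\hat\sigma^2(v)=m^{-1}\sum_k(v^\top z_k)^2$. Given a rule $W$, the *hedged test* $\psi_W$ uses $M$ further residual vectors as follows.

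**Step 1 (refinement).** In round $q=1,\dots,q_0$, take a new block. Rescale every row so that $\hat\sigma(w_i)=1$ and $w_{ii}\ge0$; these are the rows of round $q$. For each $i$, maximize $v_i^2/\hat\sigma^2(v)$ over $v=w_i\pm\eta w_j$, $j\le N$. If the maximum exceeds $(1+\eta^2/2)w_{ii}^2$, the maximizer replaces $w_i$ in the next round. Otherwise call $i$ *stable* in round $q$.

**Step 2 (thinning).** For each round $q$ and $j=1,\dots,\lceil L\rceil$, form the bin of stable $i$ with $j\le\sqrt L\,w_{ii}<j+1$. Join $i\neq i'$ in the bin if $\max(|w_{ii'}|,|w_{i'i}|)>\eta^2$. Let $I_{qj}$ be the independent set obtained by repeatedly choosing a vertex of least degree and deleting it and its neighbours.

**Step 3 (thresholding).** Let $h=L^{-1/2}$ and $l=2\lceil L/\sqrt{\log L}\rceil$, and let $\varphi$ be the standard normal density. Put
$$f_t(z)=\frac1{\varphi(z)}\sum_{k=0}^l(-1)^k\binom lk\mathbf 1\{t+kh\le z<t+(k+1)h\}.$$
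For all $q$, $j$, $t=1,\dots,\lceil L\rceil$ and both signs, form $Q(x)=\sum_{i\in I_{qj}}f_t(\pm w_i^\top x)$ with the rows of round $q$. Take a last block. Reject if $Q(x)>\max_kQ(z_k)$ for at least one of these statistics.

Steps 1 and 2 remove large correlations. The alternating weights in Step 3 cancel the effect of the many small correlations that remain. The test does not use $K$, $\beta$ or $r$.

**Theorem 1.** *Assume (A1)–(A3). The size of $\psi_W$ is at most $2q_0\lceil L\rceil^2/(m+1)=O(L^{-7})$. For every $\delta>0$,*
$$P_{\beta,r}\{\psi_W\text{ accepts},\ D_{\beta,r}(W)\ge N^{\delta}\}\to0,$$
*uniformly in $\Sigma$, $n$, the $n$-rule $W$ and the split $\epsilon_\pm$.*

### 2.2 Optimality among all tests

**Theorem 2.** *Assume (A1)–(A3). For every $n$-test $\phi$ there is an $(n+2m+3)$-rule $W^\phi$, depending only on $\phi$, $r$ and $\epsilon_\pm$, such that for every $\delta>0$*
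$$E_{\beta,r}\phi-E_0\phi\le P\{D_{\beta,r}(W^\phi)\ge N^{-\delta}\}+o(1),$$
*uniformly in $\Sigma$, $n$ and $\phi$.*

The rows of $W^\phi$ are averages of gradients over random rotations of a few residual vectors.

For $\beta'<\beta$ we have $\kappa(\beta',\rho)\le\kappa(\beta,\rho)-(\beta-\beta')$. Applying both theorems with $\delta=(\beta-\beta')/2$ gives a complete class theorem.

**Corollary 1.** *Let $1/2<\beta'<\beta$. For every $n$-test $\phi$, the test $\psi=\psi_{W^\phi}$ uses $n+O(L^{27})$ residual vectors and satisfies*
$$E_0\psi=o(1),\qquad E_{\beta',r}\psi\ge E_{\beta,r}\phi-E_0\phi-o(1),$$
*uniformly over all $\Sigma$ with $\lambda_{\min}(\Sigma)\ge1/K$.*

The comparison holds at each $\Sigma$, not only at a least favourable one. Whatever structure $\phi$ exploits, the hedged test exploits it too.

Now fix $r$, the ratio $\epsilon_+/\epsilon$, and any classes $\mathcal C_N$ of matrices satisfying (A1). Let $\beta_{\rm test}(n)$ be the supremum of those $\beta$ for which some $n$-tests have both errors tending to zero uniformly on $\mathcal C_N$. Let $\beta_{\rm hedge}(n)$ be the supremum of those $\beta$ for which some $n$-rules have $\inf_{\mathcal C_N}P\{D_{\beta,r}(W)\ge1\}\to1$. An empty supremum is $1/2$. The same argument gives the following.

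**Corollary 2.** *For every sequence $n=n_N$,*
$$\beta_{\rm test}(n)\le\beta_{\rm hedge}(n+M)\le\beta_{\rm test}(n+2M).$$

Thus the transformation need not estimate $\Sigma^{-1}$ or $\Sigma^{-1/2}$ in any norm. Only its gains matter. Since the size of $\psi_W$ tends to zero, it can also be joined to any sum-type test without changing that test's asymptotic level, as in Fan, Liao and Yao (2015).

## 3 Explicit boundaries

Suppose that the eigenvalues of $\Sigma$ are known and its eigenvectors are not:
$$\mathcal C_N=\{O\Lambda O^\top:O\text{ orthogonal}\}.$$
Let $n=T-p-1$ and $\mathcal Y=(y_1,\dots,y_n)$. Let $(\lambda_j,u_j)$ be the eigenpairs of $\mathcal Y\mathcal Y^\top/n$, with the eigenbasis chosen uniformly at random among all possible ones, and put $d_j=u_j^\top\Sigma u_j$. We consider two cases.

**(i) Many more securities than periods.** Here $\Lambda\succeq I/K$, $\operatorname{tr}\Lambda\le KN$ and $L^{28}\le n=o(N)$. We assume that
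$$(N/n)\operatorname{tr}(\mathcal Y^\top\mathcal Y)^{-1}\to J\quad\text{in probability}.$$
The law of this statistic is the same throughout $\mathcal C_N$.

**(ii) Proportional growth.** Here the eigenvalues of $\Lambda$ lie in $[1/K,K]$, their empirical law converges, and $N/n\to c\in(0,\infty)\setminus\{1\}$. The empirical law of the $\lambda_j$ then has a limit $F$ with no atom outside zero. Ledoit and Péché (2011) prove that, almost surely, for each $x\ne0$,
$$N^{-1}\sum_jd_j\mathbf 1\{\lambda_j\le x\}\to\int_{(-\infty,x]}d(\lambda)\,F(d\lambda).\tag{1}$$
Here $d(\lambda)=\lambda/|1-c-c\lambda m_F(\lambda)|^2$ for $\lambda>0$, and $d(0)=1/\{(c-1)m_{\underline F}(0)\}$ if $c>1$. The functions $m_F$ and $m_{\underline F}$ are the boundary values of the Stieltjes transforms of $F$ and of $\underline F=(1-c)\delta_0+cF$. We set
$$J=\int d(\lambda)^{-1}F(d\lambda).$$

**Theorem 3.** *Assume (A1)–(A3) and either (i) or (ii).*

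- *If $r<\rho^*(\beta)/J$, then for every sequence of $n$-tests the supremum over $\mathcal C_N$ of the sum of the two errors has lower limit at least 1.*
- *If $r>\rho^*(\beta)/J$, a hedged test has both errors tending to zero uniformly on $\mathcal C_N$.*

*In case (i) one may take for $W$ the projection off the span of the residuals. In case (ii) one may take $W=\sum_ju_ju_j^\top/\hat\sigma^2(u_j)$. Both are computed after the required blocks have been set aside.*

Neither rule needs to know $\Lambda$. The first is used for quadratic tests by Wang (2026) and in work cited there. The second is the split-sample estimator of Lam (2016).

**Example.** Let $\Sigma=I+(\tau N/k)UU^\top$, where $U$ has $k$ unknown orthonormal columns. Suppose $n/k\to\nu\in(0,\infty)$, with $n$ as in (i). This is a model with $k$ latent factors of diverging strength.

Write $\mathcal Y=G_0+(\tau N/k)^{1/2}UG_1$ with independent standard Gaussian matrices $G_0,G_1$. Then $\mathcal Y^\top\mathcal Y/N=I+\tau G_1^\top G_1/k+o_p(1)$ in operator norm. By the Marčenko–Pastur equation, $J$ is the positive root of
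$$J+\frac{\tau J}{1+\nu\tau J}=1 .$$
Take $\tau=\nu=1$. With evenly spread loadings the unhedged gain is $1/2$, and with known $\Sigma$ the gain tends to 1. With unknown loadings it is $J=(\sqrt5-1)/2$, and no test does better.

## 4 Conclusion

Under Gaussian errors, detecting sparse alphas is equivalent to hedging individual securities out of sample. Transforming linearly and then thresholding remains optimal when the covariance matrix cannot be estimated.

The results have limits. They concern randomly placed alphas and are sharp at the level of exponents. The powers of $\log N$ are not optimized, so the procedure is not a finite-sample recipe. The construction of $W^\phi$ need not be computationally efficient, although the tests in Theorem 3 are. Normality is used in an essential way.

## 5 Appendix

Constants $C$ and terms $o(1)$ are uniform in $\Sigma$, $n$, the rule and the test. A quantity is *negligible* if it is $O(N^{-C})$ for every $C$. We use Gaussian and Bonami hypercontractivity (O'Donnell, 2014) and standard Gaussian and spherical concentration, including the Hanson–Wright inequality (Vershynin, 2018).

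### 5.1 Some useful lemmas

**Lemma 1.** *Fix at most $N^{12}$ subspaces of dimension at most two. With probability $1-O(N^{-1})$, every nonzero $v$ in them satisfies $|\hat\sigma^2(v)/\|v\|_\Sigma^2-1|\le\omega$, where $\omega=C\sqrt{L/m}=o(\eta^2)$.*

*Proof.* On each subspace the ratio lies between the extreme eigenvalues of a normalized Wishart matrix of order at most two with $m$ degrees of freedom. Apply the Gaussian bound on singular values and a union bound. ∎

For Lemma 2, let $G:\mathbb R^N\to[0,1]$ be $C^1$ with bounded gradient, and let $x\sim N(0,\Sigma)$. The matrix $Z$ has i.i.d. $N(0,\Sigma)$ columns and is independent of $x$. Integrals $d\xi$ are over the uniform law on the unit sphere. Put $c_N=(1-1/L)^{1/2}$.

**Lemma 2.** *(a) Let $Z$ have three columns, and set $\tilde G(x)=\int G(c_Nx+L^{-1/2}Z\xi)\,d\xi$. Then*
$$E\|\nabla\tilde G(x)\|_\Sigma^2\le L,\qquad E\{E(\tilde G(x)\mid Z)-EG(x)\}^2\le L^{-2}.$$

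*(b) Let $Z$ have $m$ columns. Put $u=EG(x)$, $v=E\nabla G(x)$ and $\hat v=\int\nabla G(Z\xi)\,d\xi$. If $u\ge N^{-4}$, then for large $N$*
$$\|v\|_\Sigma\le u\sqrt{2\log(1/u)},\qquad E\|\hat v-v\|_\Sigma^2\le u^2/L .$$

*Proof.* Let $b_k$ be the squared norm of the degree-$k$ Hermite component of $G$, so that $\sum b_k\le1$. If $x,x'$ are jointly normal with marginals $N(0,\Sigma)$ and cross-covariance $\varrho\Sigma$, then
$$EG(x)G(x')=\sum_k\varrho^kb_k,\qquad E\,\nabla G(x)^\top\Sigma\,\nabla G(x')=\sum_kk\varrho^{k-1}b_k.\tag{2}$$

(a) For independent $\xi,\xi'$ on the sphere in $\mathbb R^3$, the product $\xi^\top\xi'$ is uniform on $[-1,1]$. In the first expectation, $\varrho=c_N^2+\xi^\top\xi'/L$ is therefore uniform on $[1-2/L,1]$. Integrating (2) over $\varrho$ gives at most $(L/2)\sum b_k$. In the second expectation $\varrho=\xi^\top\xi'/L$, and the value is $\sum_{k\ge1}b_kE\varrho^k\le L^{-2}$.

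(b) The function $G/u\le1/u$ is a probability density with respect to $N(0,\Sigma)$, and the resulting law has mean $\Sigma v/u$. Jensen's inequality gives $\exp(\ell^\top\Sigma v/u)\le u^{-1}\exp(\|\ell\|_\Sigma^2/2)$ for all $\ell$. Taking $\ell=v/u$ proves the first claim.

By (2) and the moments of $\xi^\top\xi'$,
$$E\|\hat v-v\|_\Sigma^2=\sum_{j\ge1}a_jb_{2j+1},\qquad a_j=\prod_{i=1}^j\frac{2i+1}{m+2i-2}.$$
For $j\le\lceil L\rceil$ we have $a_j\le L^{-16j}\le L^{-2}L^{-(2j+1)}$. The sequence is nonincreasing, so $a_j\le N^{-9}$ for larger $j$. Hypercontractivity gives
$$\sum_kL^{-k}b_k\le\|G\|_{1+1/L}^2\le u^{2/(1+1/L)}\le e^8u^2.$$
The sum is thus at most $e^8u^2L^{-2}+N^{-9}\le u^2/L$. ∎

For Lemma 3, define the entire function
$$\Psi(\xi)=\int f_t(z)\varphi(z-\xi)\,dz=e^{-\xi^2/2}(e^{\xi h}-1)^l\int_t^{t+h}e^{\xi z}\,dz .$$
It is nonnegative on the real line because $l$ is even. Since $(\log L)^{-l}=N^{-o(1)}$,
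$$\Psi(\xi)\ge N^{-o(1)}e^{t^2/2-(t-\xi)^2/2}\quad\text{for }\xi\ge\sqrt L/\log L.\tag{3}$$

**Lemma 3.** *Fix $C_0$ and let $1\le t\le C_0\sqrt L$. Let $X\sim N(\xi,R)$ in $\mathbb R^k$, with $k\le N$ and all entries of $R-I$ at most $2\eta$ in absolute value. Put $Q=\sum f_t(X_i)$ and $S=\sum\Psi(\xi_i)$. Uniformly in $\xi$ and $R$,*
$$E(Q-S)^2\le o(1)S^2+N^{o(1)}e^{t^2/2}(k+S).$$

*Proof.* The function $f_t$ is supported on $[t,t+o(\sqrt L)]$, and $\|f_t\|_\infty\le N^{o(1)}e^{t^2/2}\le N^C$.

First, for real $\xi$ and complex $|v|\le L^{-5/4}$,
$$|\Psi(\xi+v)-\Psi(\xi)|\le CL^{-1/4}\Psi(\xi)+\text{negligible}.\tag{4}$$
For $|\xi|\le1$, both values are at most $N^{o(1)}(4h)^l$, which is negligible. For $|\xi|\ge L$, both are at most $N^Ce^{-L^2/4}$. In between, the logarithmic derivative at $\zeta$ on the segment from $\xi$ to $\xi+v$ is
$$-\zeta+t-\frac1\zeta+\frac{(l+1)h}{1-e^{-\zeta h}}=O(L).$$
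This proves (4).

Next fix $i\ne j$, and let $R_0$ be the corresponding $2\times2$ block of $R-I$. Put $V=R_0^{1/2}g$, where $g$ is standard normal and the square root may be complex. Diagonalizing $R_0$ and computing a Gaussian integral shows that $E\varphi(z_1-\xi_i-V_1)\varphi(z_2-\xi_j-V_2)$ is the density of $(X_i,X_j)$. Hence
$$Ef_t(X_i)f_t(X_j)=E\Psi(\xi_i+V_1)\Psi(\xi_j+V_2).$$
We have $|V|\le2L^{-2}|g|$ and $|\Psi(\xi+v)|\le N^Ce^{|v|^2/2}$. So the event $|V|>L^{-5/4}$ contributes a negligible amount. By (4), the expectation is $\{1+O(L^{-1/4})\}\Psi(\xi_i)\Psi(\xi_j)$ up to a negligible term. The same argument applies to $Ef_t(X_i)$. Expanding the square gives
$$E(Q-S)^2\le\sum_iEf_t(X_i)^2+o(1)S^2+O(1).$$

Finally, $Ef_t(X_i)^2\le N^{o(1)}e^{t^2}p_i$, where $p_i$ is the probability that $X_i$ lies in the support of $f_t$. If $\xi_i\le\sqrt L/\log L$ or $\xi_i\ge3C_0\sqrt L$, then $p_i\le N^{o(1)}e^{-t^2/2}$. Otherwise $p_i\le N^{o(1)}e^{-(t-\xi_i)^2/2}$, and (3) applies. In both cases $Ef_t(X_i)^2\le N^{o(1)}e^{t^2/2}\{1+\Psi(\xi_i)\}$. ∎

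### 5.2 Proof of Theorem 1

Under $H_0$, the vector $x$ and the last block are i.i.d. given the other residuals. Each statistic therefore rejects with probability at most $1/(m+1)$. This gives the size bound. (Held-out residuals are used for calibration in the same way by Wang, 2026.)

For the power, condition on $W$ and suppose $D_{\beta,r}(W)\ge N^\delta$. Work on the event that Lemma 1 holds, in every round, for all subspaces spanned by two current rows. Its probability is $1-o(1)$.

*A large weakly correlated set.* Since $\kappa\ge2\beta-2\rho$, the securities with $g_i<g_0=(2\beta-1)/(2r)$ contribute at most 1 to $D_{\beta,r}$. Each replacement multiplies the true gain by at least $1+\eta^2/3$, and gains never exceed $K$. Every security with $g_i\ge g_0$ is thus replaced at most $C\eta^{-2}\le q_0/2$ times, and is stable in at least half of the rounds.

Averaging over rounds and bins, we find a bin $(q,j)$ in which such securities contribute at least $N^\delta/(CL)$ at their current gains. Throughout this bin $rg_i=\rho+o(1)$, where $\rho=rj^2/L$ is bounded above and away from zero.

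Each row has $\|w_i\|^2\le2K$, so it has at most $2K\eta^{-4}$ entries exceeding $\eta^2$ in absolute value. The graph in Step 2 therefore has average degree at most $4K\eta^{-4}$. By Turán's bound, which the greedy algorithm attains, $I=I_{qj}$ contains a fraction at least $1/(1+4K\eta^{-4})$ of the bin. With $k=|I|$,
$$kN^{-\kappa(\beta,\rho)}\ge N^{\delta/2}.\tag{5}$$

Suppose $i\ne i'$ in $I$ had $|w_i^\top\Sigma w_{i'}|\ge\eta$. Then one of $v=w_i\pm\eta w_{i'}$ would satisfy
$$\|v\|_\Sigma^2\le1-\eta^2+O(\omega),\qquad v_i\ge w_{ii}-\eta^3.$$
Its estimated gain would exceed $(1+\eta^2/2)w_{ii}^2$, contradicting stability. So the covariance matrix of $(w_i^\top x)_{i\in I}$, given $\theta$, satisfies the condition of Lemma 3.

*The signal.* Assume $\epsilon_+\ge\epsilon/2$; otherwise use the minus sign in Step 3. Let $\mu=\sqrt{2\rho L}$, so that $aw_{ii}=\mu+O(1)$ on $I$. Write
$$\xi_i=w_i^\top\theta=aw_{ii}s_i+a\sum_{i'\ne i}w_{ii'}s_{i'}.$$
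The last term is independent of $s_i$. Its second moment is at most $2Ka^2(\epsilon+N\epsilon^2)\to0$. Also $k\epsilon\to\infty$, by (5) and $\kappa\ge\beta$. The binomial law and Markov's inequality show that, with probability $1-o(1)$, at least $k\epsilon/4$ indices in $I$ have $\xi_i=\mu+O(1)$. Condition on such a $\theta$.

Let $\lambda$ attain the maximum defining $\kappa=\kappa(\beta,\rho)$, and take $t=\lceil\lambda\mu\rceil$. Put
$$\kappa_1=\beta+(\lambda-1)^2\rho,\qquad\kappa_2=2\kappa_1-\lambda^2\rho.$$
By (3), $S=\sum_{i\in I}\Psi(\xi_i)$ satisfies
$$\frac S{e^{t^2/2}}\ge kN^{-\kappa_1-o(1)},\qquad\frac{S^2}{ke^{t^2/2}}\ge kN^{-\kappa_2-o(1)}.$$
Let $\dot\kappa=\beta-(2\lambda-1)\rho$ be the derivative of the function maximized in $\kappa$. Then $\kappa-\kappa_1=(\lambda-1)\dot\kappa$ and $\kappa-\kappa_2=(\lambda-2)\dot\kappa$. Both are nonnegative at a maximizer over $[1,2]$. By (5), both displayed ratios are at least $N^{\delta/2-o(1)}$.

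Lemma 3 now gives $Q(x)>S/2$ with probability $1-o(1)$. With zero mean vector it gives $EQ(z_{k'})^2\le N^{-\delta/3}S^2$ for each $k'\le m$. A union bound shows that all $m$ calibration values are at most $S/2$ with probability $1-o(1)$. The test then rejects. ∎

### 5.3 Proof of Theorem 2

Condition on $y_1,\dots,y_n$, so that $\phi$ is a function on $\mathbb R^N$. In this proof $x\sim N(0,\Sigma)$ denotes the noise.

*Smoothing.* Replace $\phi$ by its convolution with $N(0,I/N)$. The laws $N(0,\Sigma)$ and $N(0,\Sigma+I/N)$ are within $CN^{-1/2}$ in total variation, so all rejection probabilities change by $o(1)$. Now $\|\nabla\phi\|\le\sqrt N$ and $\|\nabla^2\phi\|\le2N$. Put
$$\Delta=E\phi(x+as)-E\phi(x).$$

Use three new residual vectors $Z$ to form $\tilde\phi$ as in Lemma 2(a). It obeys the same derivative bounds. Let $A=a/c_N$ and $\mathcal B=\{jAN^{-4}:0\le j<N^4\}$, and put
$$\tilde\Delta=E\{\tilde\phi(x+As)-\tilde\phi(x)\mid Z\},\qquad\Gamma=N^{-4}\sum_{b\in\mathcal B}E\{\|\nabla\tilde\phi(x+bs)\|^2\mid Z\}.$$
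Applying Lemma 2(a) to translates of $\phi$ gives $E|\tilde\Delta-\Delta|\le2/L$ and $E\Gamma\le KL$. Thus, with probability $1-o(1)$,
$$\tilde\Delta\ge\Delta-L^{-1/2},\qquad\Gamma\le L^2.\tag{6}$$
Condition on such a $Z$. Taylor's theorem gives
$$\tilde\Delta\le AN^{-4}\sum_{b\in\mathcal B}\sum_iE|s_i\,\partial_i\tilde\phi(x+bs)|+A^2N^{-2}.\tag{7}$$

*The rule.* Fix a smooth $\zeta:\mathbb R\to[0,1]$ that vanishes on $[-1,1]$ and equals 1 outside $(-2,2)$. Let $\mathcal T=\{2^j/N:j\ge0\}\cap[0,\sqrt N]$. Let $s^{(i)}$ be $s$ with its $i$th entry set to zero. For $b\in\mathcal B$ and $\tau\in\mathcal T$, define a test for security $i$ by
$$G_{ib\tau}(x)=N^{-4}+\tfrac12E_s\,\zeta\{\partial_i\tilde\phi(x+bs^{(i)})/\tau\}.$$
It takes values in $[N^{-4},e^{-1/2}]$ and has a bounded gradient.

Take an equally spaced grid $\mathcal G$ of $[-A,A]$ with mesh between $N^{-5}/2$ and $N^{-5}$, and a new block $Z'$. The candidates for row $i$ are $e_i$ and the nonzero vectors among
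$$\hat v=\int\nabla G_{ib\tau}(Z'\xi+te_i)\,d\xi,\qquad b\in\mathcal B,\ \tau\in\mathcal T,\ t\in\mathcal G.$$
On one more block, choose the candidate that maximizes $v_i^2/\hat\sigma^2(v)$. This defines $W^\phi$ without reference to $\Sigma$.

*The gains of the rule.* For given $i,b,\tau$, let
$$u(t)=EG_{ib\tau}(x+te_i),\qquad R(t)=\sqrt{2\log(1/u(t))}\ge1.$$
Define
$$\gamma_i=\max_{b,\ \tau,\ t\in\mathcal G}\frac{|u'(t)|}{u(t)R(t)},\qquad\chi_i=N^{-\kappa(\beta,r\gamma_i^2)},\qquad D^*=\sum_i\chi_i .$$
Consider the maximizing triple, and let $v=E\hat v$. Then $v_i=u'(t)$, and $\|v\|_\Sigma\le uR$ by Lemma 2(b). Any vector $w$ has $i$th entry at most $\sqrt K\|w\|_\Sigma$ in absolute value, so $\gamma_i\le\sqrt K$.

By Lemma 2(b), $\|\hat v-v\|_\Sigma\le L^{-1/4}u$ with probability at least $1-L^{-1/2}$. In that case
$$|\hat v_i|\ge(\gamma_i-\sqrt KL^{-1/4})\,uR,\qquad\|\hat v\|_\Sigma\le(1+L^{-1/4})\,uR.$$
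Lemma 1 then gives $g_i\ge\gamma_i^2-o(1)$. By Markov's inequality, the indices for which the bound on $\hat v-v$ fails carry at most half of $D^*$, except with probability $2L^{-1/2}$. Hence
$$D_{\beta,r}(W^\phi)\ge N^{-o(1)}D^*\quad\text{with probability }1-o(1).\tag{8}$$

*One security.* Gaussian integration by parts gives $|u'|\le\sqrt K$ and $|u''|\le2K$. Since $u\ge N^{-4}$, the bound defining $\gamma_i$ extends off the grid:
$$|R'(t)|\le\gamma_i+O(1/N)\quad\text{on }[-A,A].$$
So $R(0)\le R(\pm b)+\mu_i$, where $\mu_i^2/2=r\gamma_i^2L+O(1)$.

For $1<\lambda\le2$, this implies $R(0)^2\le\frac\lambda{\lambda-1}R(\pm b)^2+\lambda\mu_i^2$. Equivalently,
$$u(\pm b)^\lambda\le u(0)^{\lambda-1}e^{\lambda(\lambda-1)\mu_i^2/2},$$
which also holds for $\lambda=1$. Multiply by $\epsilon_\pm^2u(\pm b)^{2-\lambda}$, use $\epsilon_\pm^\lambda\le\epsilon^\lambda$, and optimize over $\lambda$. We obtain
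$$\{\epsilon_\pm u(\pm b)\}^2\le C\chi_i\{u(0)+\epsilon_\pm u(\pm b)\}.\tag{9}$$

Write $H=\partial_i\tilde\phi(x+bs)$. Conditioning on $s_i$ gives
$$E|s_i|\zeta(H/\tau)\le2\{\epsilon_+u(b)+\epsilon_-u(-b)\},$$
$$(1-\epsilon)u(0)+\epsilon_+u(b)+\epsilon_-u(-b)=N^{-4}+\tfrac12E\zeta(H/\tau)\le N^{-4}+\tau^{-2}EH^2 .$$
Together with (9) and $\tau\le\sqrt N$, these yield
$$\tau E|s_i|\zeta(H/\tau)\le C\sqrt{\chi_i}\,\{N^{-3/2}+(EH^2)^{1/2}\}.$$
Because $|H|\le\sqrt N$, we have $|H|\le2/N+4\sum_{\tau\in\mathcal T}\tau\zeta(H/\tau)$. There are $O(L)$ levels, so
$$E|s_iH|\le2\epsilon/N+CL\sqrt{\chi_i}\,\{N^{-3/2}+(EH^2)^{1/2}\}.$$

*All securities.* Insert the last bound in (7) and apply the Cauchy–Schwarz inequality over $(i,b)$. By (6),
$$\tilde\Delta\le CAL\sqrt{D^*}(1+\sqrt\Gamma)+O(N^{-1/2})\le CL^{5/2}\sqrt{D^*}+O(N^{-1/2}).$$
If $\Delta\ge2L^{-1/2}$, then (6) forces $D^*\ge L^{-6}/C$. By (8), $D_{\beta,r}(W^\phi)\ge N^{-\delta}$ then holds with conditional probability $1-o(1)$. Since $\Delta\le1$, in all cases
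$$\Delta\le P\{D_{\beta,r}(W^\phi)\ge N^{-\delta}\mid y_1,\dots,y_n\}+o(1).$$
Taking expectations completes the proof. ∎

### 5.4 Proof of Theorem 3

It suffices to prove two statements.

- **(U)** The stated rule has $N^{-1}\sum g_i\ge J-o_p(1)$, uniformly on $\mathcal C_N$.
- **(L)** If $O$ is Haar distributed, every $(n+2m+3)$-rule has $\max_ig_i\le J+o_p(1)$.

Indeed, gains are at most $K$. So (U) implies that, for each $\iota>0$, a fraction at least $\iota/(2K)$ of the gains exceed $J-\iota$, with probability tending to one. If $rJ>\rho^*(\beta)$, then $D_{\beta,r}\ge N^\delta$ for some $\delta>0$, and Theorem 1 applies. If $rJ<\rho^*(\beta)$, then (L) gives $D_{\beta,r}(W^\phi)<N^{-\delta}$ for some $\delta>0$, with probability tending to one. Averaging Theorem 2 over $O$ gives the lower bound.

For (U) we use the inequality, valid for symmetric $W$ and any scalar $b$,
$$\sum_ig_i\ge2b\operatorname{tr}W-b^2\operatorname{tr}(W\Sigma W).\tag{10}$$

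**Case (i).** For $n'=n+O(M)$, let $P$ project off the span of $y_1,\dots,y_{n'}$, and put $\bar d=\operatorname{tr}(P\Sigma)/(N-n')\asymp1$.

Gordon's (1988) theorem states that a uniformly random subspace of codimension $n'$ misses a closed subset of the unit sphere of Gaussian width at most $\sqrt{n'}/2$, except with probability $Ce^{-n'/C}$. Apply it to
$$\{\Sigma^{1/2}v:\|v\|_\Sigma=1,\ \|v\|^2\le n'/(4\operatorname{tr}\Sigma)\}.$$
Outside an event of negligible probability, this gives
$$\|P\Sigma P\|\le CN/n,\qquad\|P\Sigma P\|_F\le CN/\sqrt n.\tag{11}$$

Adding one residual vector thus changes $\bar d$ by $O(1/n)$. As $M=o(n)$, the choice of $n'$ is immaterial. The $j$th diagonal entry of $(\mathcal Y^\top\mathcal Y)^{-1}$ is $1/(y_j^\top P_{-j}y_j)$, where $P_{-j}$ omits $y_j$. By (11) and the Hanson–Wright inequality, all the denominators equal $N\bar d\{1+o_p(1)\}$. Hence $1/\bar d\to J$. Now (10) with $W=P$ and $b=1/\bar d$ proves (U).

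For (L), split a row as $w_i=w'+w''$, with $w'=Pw_i$. Given the data, the law of $\Sigma$ is invariant under rotations that fix every $y_j$. We may therefore treat the direction of $w'$ as uniform in the range of $P$. Spherical concentration and (11) give, with probability $1-O(N^{-2})$,
$$\|w'\|_\Sigma^2=\|w'\|^2\{\bar d+O(\sqrt{L/n})\},$$
$$|w'^\top\Sigma w''|\le C\sqrt{L/N}\,\|w'\|\,\|P\Sigma w''\|\le C\sqrt{L/n}\,\|w'\|\,\|w''\|_\Sigma .$$
Consequently, simultaneously for all $i$,
$$\|w_i\|_\Sigma^2\ge\{1-o(1)\}\{\bar d\,\|w'\|^2+\|w''\|^2/K\}.$$
The span of the data is uniformly distributed, so $\max_i\|(I-P)e_i\|=o_p(1)$. Hence $|w_{ii}|\le\|w'\|+o_p(1)\|w''\|$. The Cauchy–Schwarz inequality gives $g_i\le1/\bar d+o_p(1)$, uniformly in $i$.

**Case (ii).** Changing $n$ by $O(M)$ does not change $c$, so we keep the notation $n$. Let $U=(u_j)$, $\tilde\Sigma=U^\top\Sigma U$ and $J_N=N^{-1}\sum1/d_j$. We first show that $J_N\to J$. Under regularity conditions on the spectrum this follows from Lin and Pan (2024); the argument below needs none.

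Given the $\lambda_j$, the density of $U$ with respect to Haar measure is proportional to $\exp(-\frac n2\sum\lambda_ju_j^\top\Sigma^{-1}u_j)$. Fix $j\ne k$, and condition on everything except the angle $\vartheta$ of the pair $(u_j,u_k)$ in its plane. The density of $\vartheta$ is proportional to $\exp\{b\cos(2\vartheta-\vartheta_0)\}$, with $0\le b\le Kn|\lambda_j-\lambda_k|$. It is therefore at most $C\sqrt{1+b}$.

Also $\tilde\Sigma_{jk}=b'\sin(2\vartheta-\vartheta_1)$, with $|d_j-d_k|\le2b'$. The density bound gives $E\sin^2(2\vartheta-\vartheta_1)\ge1/\{C(1+b)\}$. Summing over pairs,
$$E\sum_{j,k}\frac{(d_j-d_k)^2}{1+n|\lambda_j-\lambda_k|}\le C\operatorname{tr}\Sigma^2\le CN.\tag{12}$$

Partition $[0,\infty)$ into cells of length $2^{-q}$, closed on the right. Let $V_q$ be $2^qN^{-2}\sum(d_j-d_k)^2$, summed over pairs whose eigenvalues share a cell. By (12), $\sum_{q:\,2^q\le n}EV_q\le C$. For fixed $Q$ and large $N$, some $q\in[Q,2Q]$ thus has $EV_q\le C/Q$.

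Cells containing fewer than $Q^{-1/2}2^{-q}N$ eigenvalues hold a fraction $O(Q^{-1/2})$ of all eigenvalues, because $\max\lambda_j\le C$ with probability tending to one. The other cells contribute at most $Q^{1/2}V_q$ to the mean squared deviation of the $d_j$ from their cell averages. Replacing each $d_j$ by its cell average therefore changes $J_N$ by $O_p(Q^{-1/4})$.

By (1), the cell averages converge to the $F$-averages of $d(\cdot)$ over the cells. Letting $Q\to\infty$ and using bounded martingale convergence gives $J_N\to J$. Lemma 1 and (10) with $b=1$ now prove (U).

For (L), note that under the Haar prior $U$ is Haar distributed and independent of $\tilde\Sigma$. Spherical concentration gives, with probability tending to one and for all $i$,
$$\max_j|U_{ij}|\le C\sqrt{L/N},\qquad\sum_jU_{ij}^2/d_j=J_N+o(1).$$
Normalize $\|w_i\|=1$, and put $\tilde w=U^\top w_i$ and $\mathcal S=\{j:|\tilde w_j|\le N^{-1/4}\}$.

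Given the data and $U$, the law of $\tilde\Sigma$ is invariant under conjugation by diagonal sign matrices. Conjugate by independent random signs. In $\tilde w^\top\tilde\Sigma\tilde w$, the off-diagonal terms with an index in $\mathcal S$ form a Rademacher chaos of variance at most $4K^2N^{-1/2}$. By Bonami's inequality for the eighth moment, this chaos exceeds $N^{-1/16}$ in absolute value with probability $O(N^{-3/2})$. The block outside $\mathcal S$ is nonnegative. So, simultaneously for all $i$,
$$\sum_{j\in\mathcal S}\tilde w_j^2d_j\le\|w_i\|_\Sigma^2+N^{-1/16}.$$

In $w_{ii}=\sum_j\tilde w_jU_{ij}$, the indices outside $\mathcal S$ contribute at most $CN^{1/4}\sqrt{L/N}=o(1)$. Apply the Cauchy–Schwarz inequality to the remaining terms and use $\|w_i\|_\Sigma^2\ge1/K$. This gives $\max_ig_i\le J_N+o_p(1)$, which proves (L). ∎

## References

Cai, T. T., Liu, W. and Xia, Y. (2014). Two-sample test of high dimensional means under dependence. *J. R. Stat. Soc. B* 76, 349–372.

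Chen, S. X., Li, J. and Zhong, P.-S. (2019). Two-sample and ANOVA tests for high dimensional means. *Ann. Statist.* 47, 1443–1474.

Chernov, M., Kelly, B. T., Malamud, S. and Schwab, J. (2025). A test of the efficiency of a given portfolio in high dimensions. NBER Working Paper 33565.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* 32, 962–994.

Fan, J., Liao, Y. and Yao, J. (2015). Power enhancement in high-dimensional cross-sectional tests. *Econometrica* 83, 1497–1541.

Feng, L., Lan, W., Liu, B. and Ma, Y. (2022). High-dimensional test for alpha in linear factor pricing models with sparse alternatives. *J. Econometrics* 229, 152–175.

Gibbons, M. R., Ross, S. A. and Shanken, J. (1989). A test of the efficiency of a given portfolio. *Econometrica* 57, 1121–1152.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Lecture Notes in Math.* 1317, 84–106.

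Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. *Ann. Statist.* 38, 1686–1732.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6, 47–69.

Kotekal, S. and Gao, C. (2023). Minimax rates for sparse signal detection under correlation. *Inf. Inference* 12. arXiv:2110.12966.

Lam, C. (2016). Nonparametric eigenvalue-regularized precision or covariance matrix estimator. *Ann. Statist.* 44, 928–953.

Ledoit, O. and Péché, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields* 151, 233–264.

Lin, Z. and Pan, G. (2024). Eigenvector overlaps in large sample covariance matrices and nonlinear shrinkage estimators. arXiv:2404.18173.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

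Pesaran, M. H. and Yamagata, T. (2024). Testing for alpha in linear factor pricing models with a large number of securities. *J. Financial Econometrics* 22, 407–460.

Robinson, B. D. and Latimer, V. (2025). Spectrally robust covariance shrinkage for Hotelling's $T^2$ in high dimensions. arXiv:2502.02006.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, P. (2026). When does covariance adjustment cost power in high-dimensional two-sample mean tests? arXiv:2612.45183.

Zhao, C., Zhao, P., Feng, L. and Wang, Z. (2024). Adaptive strategy of testing alphas in high dimensional linear factor pricing models. arXiv:2404.06984.

Zhao, P. and Zhuang, D. (2026). Cauchy-aggregated ridge tests for high-dimensional factor pricing models. arXiv:2610.06112.
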